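# Change of Measure Inequalities with Sampling Costs and the Optimality of Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its critical regime, multilevel Monte Carlo reaches error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. We determine whether the logarithms are necessary in two standard settings. We derive a Hammersley–Chapman–Robbins inequality for adaptive algorithms that pay for their samples, together with a converse. We use it to prove that the multilevel Euler method is order optimal for Lipschitz functionals of a diffusion on $L_p$. This closes the logarithmic gap left by Creutzig, Dereich, Müller-Gronbach and Ritter. In nested simulation, both logarithms are necessary for loss probabilities and for Lipschitz payoffs. For a maximum of conditional expectations, a new algorithm removes one logarithm, and we show that the other is necessary.

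## 1 Introduction

Multilevel Monte Carlo goes back to Heinrich [13] and Giles [8]. It writes the target as a telescoping sum over levels of resolution. If the correction on level $l$ has variance $V_l$ and cost $C_l$, then root mean squared error $\varepsilon$ costs about $\varepsilon^{-2}(\sum_l\sqrt{V_lC_l})^2$. In several of its best-known uses, $V_lC_l$ has the same order on every level, and the cost is $\varepsilon^{-2}\log^2(1/\varepsilon)$. We ask whether this overhead belongs to the method or to the problem.

For Lipschitz functionals of a diffusion, Creutzig, Dereich, Müller-Gronbach and Ritter [3] proved a lower bound of order $\varepsilon^{-2}$, so the multilevel Euler method is optimal up to logarithms. In nested simulation, the cost of estimating a loss probability was reduced from $\varepsilon^{-3}$ [12] to about $\varepsilon^{-5/2}$ [2], and then to $\varepsilon^{-2}\log^2(1/\varepsilon)$ by Giles and Haji-Ali [11]. For a maximum of conditional expectations, Giles and Goda [10] reach $\varepsilon^{-2}$ under assumptions that make near-ties rare. Without such assumptions, the standard multilevel bound again has two logarithms. To our knowledge, the exact order was not known for any of these problems.

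A lower bound that hides information on one level recovers only one term of $\sum_l\sqrt{V_lC_l}$. We change the measure on all levels at once, by an amount proportional to the square root of each level's cost. The effects on the target then add up, while the information available per unit cost does not. We state this two-point argument through the classical Hammersley–Chapman–Robbins inequality, which also follows from the constrained $\chi^2$ change of measure inequality of Ohnishi and Honorio [16], which rests on the representation of Ruderman et al. [19]. The case of equality appears in the proof of Theorem 2.

We prove the following.

- A Hammersley–Chapman–Robbins (HCR) inequality holds for adaptive algorithms with sampling costs. For linear functionals on compact convex classes of mixtures, the resulting lower bound is tight up to a universal constant.
- For Lipschitz functionals of a diffusion, the multilevel Euler method is order optimal, logarithms included.
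- In nested simulation, the complexity is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ for loss probabilities and for the worst Lipschitz payoff.
- For a maximum of conditional expectations, the complexity is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ under second moment assumptions alone.

**Table 1.** Cost of error $\varepsilon$, with $\ell=\log(1/\varepsilon)$.

| Problem | Earlier lower bound | Earlier upper bound | Exact order | Reference |
|---|---|---|---|---|
| Path functionals, $L_p$ norm | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ell^2$ | $\varepsilon^{-2}\ell^2$ | Proposition 1(a) |
| Path functionals, supremum norm, piecewise linear paths | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ell^3$ | $\varepsilon^{-2}\ell^3$ | Proposition 1(b) |
| Nested loss probability | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ell^2$ | $\varepsilon^{-2}\ell^2$ | Proposition 2 |
| Nested Lipschitz payoff | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ell^2$ | $\varepsilon^{-2}\ell^2$ | Proposition 3 |
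| Nested maximum | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ell^2$ | $\varepsilon^{-2}\ell$ | Proposition 4 |

## 2 Change of Measure Inequalities with Sampling Costs

We first recall the inequality for a single observation and then extend it to adaptive algorithms. All proofs are in Appendix A.

Algorithms may be randomized and are assumed measurable. For a class of inputs, $e(N)$ denotes the infimum of the worst-case root mean squared error over algorithms whose expected cost is at most $N$ on every input. Asymptotic statements refer to $N\to\infty$.

### 2.1 The Constrained Representation of the $\chi^2$-divergence

**Lemma 1 (Constrained change of measure inequality, Lemma 2 in [16]).** *For probability measures $Q\ll P$ with $\chi^2(Q\|P)<\infty$ and for $\phi\in L^2(P)$,*
$$\mathbb E_Q[\phi]\le \chi^2(Q\|P)+\mathbb E_P[\phi]+\tfrac14\operatorname{Var}_P[\phi].$$

Equality holds for $\phi=2(dQ/dP-1)$. Optimizing over multiples of $\phi$ gives the HCR inequality
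$$(\mathbb E_Q[\phi]-\mathbb E_P[\phi])^2\le\chi^2(Q\|P)\operatorname{Var}_P[\phi].\tag{1}$$

### 2.2 An HCR Inequality for Adaptive Algorithms

A *source* is a random sequence. Consider countably many independent sources, where source $i$ has law $P_i$ under $P$ and law $Q_i$ under $Q$. An algorithm repeatedly chooses a source $i$ and pays $c_i\ge1$ to read its next entry. It may return to a source at any time. For a stopping time $\tau\ge0$ of source $i$, let $P_i^\tau$ be the law of the first $\tau$ entries.

**Definition 1 ($\kappa$-perturbation).** We call $Q$ a $\kappa$-perturbation of $P$ if, for every $i$, we have $|dQ_i/dP_i-1|\le\frac12$ and
$$\chi^2(Q_i^\tau\|P_i^\tau)\le\kappa\, c_i\,\mathbb E_{P_i}[\tau]\quad\text{for every bounded stopping time }\tau .$$

Thus $\kappa$ bounds the information that one unit of cost can buy.

**Theorem 1 (HCR inequality with sampling costs).** *Let $Q$ be a $\kappa$-perturbation of $P$. Suppose that an algorithm halts almost surely under both laws and has expected cost at most $N<1/\kappa$ under $P$. If its output $\phi$ is square integrable under both laws, then*
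$$(\mathbb E_Q[\phi]-\mathbb E_P[\phi])^2\le\frac{2\kappa N}{1-\kappa N}\big(\operatorname{Var}_P[\phi]+\operatorname{Var}_Q[\phi]\big).$$

This is a relative of Wolfowitz's sequential Cramér–Rao bound [22]. Its proof combines (1) with the divergence decomposition used in bandit lower bounds [14].

**Corollary 1 (Lower bound on the error).** *In Theorem 1, suppose that $\kappa N\le\frac12$. If $\mathbb E_P(\phi-I_0)^2\le\varepsilon^2$ and $\mathbb E_Q(\phi-I_1)^2\le\varepsilon^2$ for real numbers $I_0,I_1$, then $\varepsilon\ge|I_1-I_0|/4$.*

### 2.3 A Converse for Mixtures

Let $(F_\theta)$ be a family of laws, indexed by a compact metric space and continuous in total variation. Given a prior $\mu$, each source draws its own hidden $\theta\sim\mu$ and then produces i.i.d. entries from $F_\theta$ at unit cost. We also write $\mu$ for the resulting law of a source.

Let $\mathcal P$ be a convex, weakly compact class of priors, and let the target $I:\mathcal P\to\mathbb R$ be affine and continuous. Define
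$$\omega(N)=\sup\big\{|I(\nu)-I(\mu)|:\ \mu,\nu\in\mathcal P,\ \nu\text{ is a }\tfrac1{2N}\text{-perturbation of }\mu\big\}.$$

**Theorem 2 (Tightness of the change of measure bound).** *For every $N>0$, we have $\frac14\omega(N)\le e(N)\le4\,\omega(N)$.*

The algorithm in the proof treats different sources independently. Adapting across sources therefore reduces the error by at most a constant factor. For a fixed i.i.d. sample, results of this kind are due to Donoho and Liu [5] and to Polyanskiy and Wu [17]. We follow the duality argument of [17], with the stopping rule and its cost added to the optimization.

## 3 Application to Path-Dependent Functionals

Let $X$ be the $\mathbb R^d$-valued solution of
$$dX_s=a(X_s)\,ds+b(X_s)\,dW_s,\qquad X_0=x_0,\qquad s\in[0,1],$$
where $a$ and $b$ are Lipschitz and $b(x_0)\ne0$. Let $\mathfrak X$ be $L_p([0,1];\mathbb R^d)$ with $1\le p<\infty$, or $C([0,1];\mathbb R^d)$. The input is an arbitrary $1$-Lipschitz function $f:\mathfrak X\to\mathbb R$, and the target is $\mathbb E f(X)$.

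We use the variable subspace model of [3]. An algorithm comes with a deterministic chain $E_1\subset E_2\subset\cdots$ of nonzero finite-dimensional subspaces of $\mathfrak X$, which may depend on $N$. It evaluates $f$ at adaptively chosen points of their union. An evaluation at $x$ costs $\min\{\dim E_k:x\in E_k\}$. All other operations are free.

### 3.1 Lipschitz Functionals

**Proposition 1 (Optimality of the multilevel Euler method).**

*(a) If $\mathfrak X=L_p$ with $1\le p<\infty$, then*
$$e(N)\asymp N^{-1/2}\log N .$$
*The lower bound also holds for $\mathfrak X=C$.*

*(b) Let $\mathfrak X=C$, and require each $E_k$ to be the space of continuous piecewise linear paths on some finite set of knots. Then*
$$e(N)\asymp N^{-1/2}(\log N)^{3/2}.$$

*The multilevel Euler method attains both orders.*

### 3.2 Discussion

The upper bounds are known [3, 8]. The lower bounds improve on the order $N^{-1/2}$ in [3].

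The proof uses Bakhvalov's random signs [1] and, as in [3], functions that vanish on cheap subspaces. The difficulty is to place about $\log N$ such functions inside one Lipschitz functional without reducing their size. We build all of them from the distance to a single set of typical paths, and let each vary on its own range of distances.

Proposition 1 concerns the whole Lipschitz class. Smoother payoffs can admit cost $O(\varepsilon^{-2})$; see [9].

## 4 Application to Nested Simulation

Let $X$ now be a random scenario, $Y\in\mathbb R^K$ a response, and $m=\mathbb E[Y\mid X]$. The target is $\mathbb E f(m)$ for a known function $f$.

An algorithm may open independent scenarios and draw conditionally i.i.d. responses from any of them, at unit cost per response. It observes only the responses. Regression methods, which exploit regularity of $m$ as a function of $X$, lie outside this model. The inputs are all laws satisfying
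$$\operatorname{Var}[Y_a\mid X]\le1,\qquad \mathbb E[m_a^2]\le1,\qquad a=1,\dots,K.\tag{2}$$

### 4.1 Loss Probabilities and Lipschitz Payoffs

Here $K=1$.

**Proposition 2 (Loss probabilities).** *Let the target be $\Pr(m>0)$. Restrict the inputs by (2) and by $\Pr(|m|\le h)\le h$ for all $h>0$. Then*
$$e(N)\asymp N^{-1/2}\log N.$$
*For every integer $s\ge0$, the lower bound persists when $Y\mid X\sim\mathcal N(m,1)$ and $m$ has a density whose derivatives up to order $s$ are bounded by a suitable constant $C_s$.*

Hence the rate of Giles and Haji-Ali [11] is optimal, and no finite amount of smoothness improves it. The proof gives the same lower bound for the median of $m$, a special case of value at risk. Multilevel algorithms for value at risk are studied in [4].

**Proposition 3 (Lipschitz payoffs).** *Under (2), $e(N)=O(N^{-1/2}\log N)$ for every $1$-Lipschitz $f$. There is a fixed $1$-Lipschitz $f$ for which $e(N)\asymp N^{-1/2}\log N$.*

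### 4.2 Maxima of Conditional Expectations

The payoff $f(m)=\max_a m_a$ arises in the expected value of information [10] and in two-period optimal stopping. For this payoff, the standard multilevel rate can be improved.

**Proposition 4 (Maxima).** *Fix $K\ge2$ and let $f(m)=\max_{a\le K}m_a$. Under (2),*
$$e(N)\asymp N^{-1/2}(\log N)^{1/2},$$
*with constants depending only on $K$.*

The algorithm maintains a candidate maximizer by successive elimination [6]. It makes a correction only on levels where the candidate changes, which happens at most $K-1$ times per scenario. A sequential test in the style of Wald [20] makes false eliminations very unlikely, while remaining cheap on levels where nothing can yet be detected.

### 4.3 Discussion

Two earlier works give lower bounds in closely related sampling models. Lee and Valiant [15] estimate the fraction of positive coins when the biases are separated by a known gap. That is a problem with a single scale, and their algorithm also stops random walks early. Wang, Baharav, Han, Jiao and Tse [21] find rates for several functionals in infinite-armed bandits, under different assumptions and generally up to logarithmic factors.

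Our results also limit unbiased estimation in the sense of Rhee and Glynn [18]. For none of the problems with a lower bound in Propositions 1–4 is there an unbiased estimator with uniformly bounded variance and expected cost. Averaging copies of such an estimator would give $e(N)=O(N^{-1/2})$.

## Appendix A: Detailed Proofs

Constants $c,C>0$ may change from line to line. We use two elementary facts. First, summing two geometric series gives
$$\sum_{l\ge1}4^{l}\min\{1,16^{-l}x^2\}\le3x\qquad(x\ge0).\tag{3}$$

The second is the standard multilevel bound [8].

**(ML)** Suppose that random variables $D_0,\dots,D_L$ can be sampled at expected cost $O(C_l)$, where $1\le C_l\le4^l$. Suppose also that $\operatorname{Var}D_l=O(v/C_l)$ and that $\sum_l\mathbb ED_l$ is within $O(\sqrt v\,2^{-L})$ of the target. Average $\lceil4^L/C_l\rceil$ independent copies of each $D_l$ and add the averages. The cost is $O(L4^L)$ and the mean squared error is $O(vL4^{-L})$. Choosing $L4^L\asymp N$ gives error $O(\sqrt v\,N^{-1/2}\log N)$.

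### A.1 Proof of Theorem 1 and Corollary 1

Generate all sources and the algorithm's random seed in advance. Let $Z_i(n)$ be the likelihood ratio of the first $n$ entries of source $i$. It is a $P$-martingale with values in $[\frac12,\frac32]$ and $Z_i(0)=1$.

Let $\tau_i$ be the total number of entries read from source $i$. Given the seed and all other sources, whether entry $n+1$ is ever requested depends only on the first $n$ entries. Thus $\tau_i$ is conditionally a stopping time. Truncation and bounded convergence give
$$\mathbb E_P[Z_i(\tau_i)-1]=0,\qquad\mathbb E_P(Z_i(\tau_i)-1)^2\le\kappa c_i\mathbb E_P\tau_i.$$

Let $P'$ and $Q'$ be the laws of the transcript, including the seed. The algorithm's choices are the same functions of the past under both laws, so $dQ'/dP'=\prod_iZ_i(\tau_i)$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$,
$$KL(P'\|Q')=\sum_i\mathbb E_P[-\log Z_i(\tau_i)]\le\kappa N .$$
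The sum and the expectation can be exchanged because the number of sources touched is integrable.

Put $M=(P'+Q')/2$, and let $p,q$ be densities of $P',Q'$. Then
$$\chi^2(Q'\|M)=\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le KL(P'\|Q')\le\kappa N.$$
Write $\delta=\mathbb E_Q\phi-\mathbb E_P\phi$. Inequality (1) for $Q'$ and $M$ gives
$$\frac{\delta^2}4\le\kappa N\Big(\frac{\operatorname{Var}_P\phi+\operatorname{Var}_Q\phi}2+\frac{\delta^2}4\Big),$$
which is Theorem 1.

Under the assumptions of Corollary 1, this yields $|\delta|\le2\varepsilon$. Each mean is within $\varepsilon$ of its target, so $|I_1-I_0|\le4\varepsilon$. ∎

### A.2 Proof of Theorem 2

The lower bound is Corollary 1. For the upper bound, fix $\varepsilon>\omega(N)$.

A *rule* is a pair $(\tau,\phi)$, where $\tau$ is a bounded stopping time and $\phi$ is a bounded function of the first $\tau$ entries. A *plan* $\Lambda$ is a finitely supported nonnegative measure on rules. To run a plan, apply each rule $r$ to an independent Poisson$(\Lambda(r))$ number of fresh sources, and add all the values of $\phi$. The mean, variance and expected cost are
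$$A(\mu)=\int\mathbb E_\mu\phi\,d\Lambda,\qquad V(\mu)=\int\mathbb E_\mu\phi^2\,d\Lambda,\qquad T(\mu)=\int\mathbb E_\mu\tau\,d\Lambda.$$

For $\mu_0,\mu_1\in\mathcal P$, put $\mu=(\mu_0+\mu_1)/2$ and $\nu=(\mu_0+3\mu_1)/4$. Then $|d\nu/d\mu-1|\le\frac12$. Define
$$G(\Lambda;\mu_0,\mu_1)=(I-A)(\nu)-(I-A)(\mu)+\frac{V(\mu)}{8\varepsilon}+\frac{\varepsilon T(\mu)}N .$$

If $\nu$ is a $\frac1{2N}$-perturbation of $\mu$, then the plan $\Lambda=0$ gives $G\le\omega(N)$. Otherwise, some bounded $\tau$ satisfies $\chi^2(\nu^\tau\|\mu^\tau)>\mathbb E_\mu\tau/(2N)$. Take $\phi=4\varepsilon(d\nu^\tau/d\mu^\tau-1)$, a multiple of the extremizer in Lemma 1. Each unit of mass on this rule changes $G$ by
$$-2\varepsilon\,\chi^2(\nu^\tau\|\mu^\tau)+\varepsilon\,\mathbb E_\mu\tau/N<0.$$
Hence $\inf_\Lambda G\le\omega(N)$ in both cases.

The function $G$ is affine in $\Lambda$. It is also affine and continuous on the compact convex set $\mathcal P^2$, since $(F_\theta)$ is continuous in total variation. Under these conditions, Fan's theorem [7] gives $\inf_\Lambda\max_{\mathcal P^2}G=\max_{\mathcal P^2}\inf_\Lambda G$. So one plan satisfies $G\le\varepsilon$ on all of $\mathcal P^2$.

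Taking $\mu_0=\mu_1$ shows that $V\le8\varepsilon^2$ and $T\le N$ on $\mathcal P$. General pairs show that the oscillation of $I-A$ is at most $4\varepsilon$. After a suitable constant is added to the output, the bias is at most $2\varepsilon$ and the mean squared error is at most $12\varepsilon^2$. Let $\varepsilon\downarrow\omega(N)$. ∎

### A.3 Proof of Proposition 1

**Upper bounds.** Let $X^{(l)}$ be the linearly interpolated Euler scheme with $4^l$ steps. The classical strong error bounds are
$$\mathbb E\|X-X^{(l)}\|_{L_p}^2=O(4^{-l}),\qquad\mathbb E\|X-X^{(l)}\|_\infty^2=O((l+1)4^{-l}).$$
Apply (ML) to $D_0=f(X^{(0)})$ and $D_l=f(X^{(l)})-f(X^{(l-1)})$ with $C_l=4^l$. Take $v=1$ for $L_p$ and $v=L$ for $C$.

The lower bounds need three properties of the law of $X$.

**Lemma 2 (Distance to subspaces and anticoncentration).** *There are constants $c,C>0$ and an event $\Omega_0$ of probability at least $\frac34$ such that:*

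*(i) For every subspace $V\subset L_1$ of dimension at most $k$,*
$$\Pr\big(\Omega_0\cap\{\operatorname{dist}_{L_1}(X,V)<ck^{-1/2}\}\big)\le C/k.$$

*(ii) If $V$ consists of piecewise linear paths on a fixed set of at most $k$ knots, then*
$$\Pr\big(\Omega_0\cap\{\operatorname{dist}_\infty(X,V)<c\sqrt{(\log k)/k}\}\big)\le C/k.$$

*(iii) For every $h\in(0,1]$, there is a linear functional $\lambda$ of norm at most $1$ on $L_1$ such that $\Pr(\lambda(X)\in J)\le Ch^{1/7}$ for every interval $J$ of length $2h$.*

*Proof.* We may assume that the first row $b_1$ of $b$ is nonzero at $x_0$. Put $\beta=|b_1|$ and $\beta_0=\beta(x_0)$. By continuity of paths, there is $T\in(0,1]$ such that
$$\Omega_0=\{\beta_0/2\le\beta(X_s)\le2\beta_0\text{ for all }s\le T\}$$
has probability at least $\frac34$.

Let $\gamma$ be a deterministic function on $[u,u+\Delta]\subset[0,1]$ with $\int\gamma^2=1$ and $|\gamma|\le2\Delta^{-1/2}$. Freezing the diffusion coefficient at time $u$ gives
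$$\int\gamma\,dX^1=\beta(X_u)G+\rho,\qquad\mathbb E\rho^4\le C\Delta^2.\tag{4}$$
Here $G$ is standard normal, independent of the past at time $u$, and known at time $u+\Delta$. The bound on $\rho$ follows from the Burkholder–Davis–Gundy inequality and $\mathbb E|X_s-X_u|^4\le C|s-u|^2$.

Let $\lambda_{u,\Delta}(x)$ be the integral of $x^1$ over the second half of $[u,u+\Delta]$ minus its integral over the first half. Integration by parts gives
$$\lambda_{u,\Delta}(X)=\int_u^{u+\Delta}\min(s-u,\,u+\Delta-s)\,dX^1_s.$$
Thus $(\Delta^3/12)^{-1/2}\lambda_{u,\Delta}(X)$ has the form (4).

For (iii), take $\lambda=\lambda_{0,\Delta}$ with $\Delta=h^{4/7}$. Then
$$\Pr(\lambda(X)\in J)\le\Pr(|\rho|>\Delta^{1/4})+C(h\Delta^{-3/2}+\Delta^{1/4})\le Ch^{1/7}.$$

For (i), split $[0,T]$ into $n=2k$ intervals $[u_i,u_i+\Delta]$ of equal length. Define
$$\Phi(x)=(\Delta^3/12)^{-1/2}(\lambda_{u_i,\Delta}(x))_{i\le n},$$
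so that $|\Phi(x)|_1\le(\Delta^3/12)^{-1/2}\|x\|_{L_1}$. Let $\zeta_i=\tilde\beta_iG_i$, where $\tilde\beta_i$ is $\beta(X_{u_i})$ clipped to $[\beta_0/2,2\beta_0]$. On $\Omega_0$ we have $\Phi(X)=\zeta+\rho$.

Each $\zeta_i$ has a conditional density bounded by a constant $C_1$ given its predecessors. Hence $\zeta$ has a density bounded by $C_1^n$. For a fixed $\eta\in(0,\beta_0]$, Chebyshev's inequality gives
$$\Pr(|\zeta|_1>4\beta_0n)+\Pr(|\rho|_1>\eta n)=O(1/n).$$

Consider the set
$$S=\{z:\ |z|_1\le4\beta_0n,\ \operatorname{dist}_{\ell_1}(z,\Phi V)\le2\eta n\}.$$
The ball of radius $6\beta_0n$ in $\Phi V$ has an $\eta n$-net of size at most $(13\beta_0/\eta)^k$. So $S$ is covered by that many $\ell_1$-balls of radius $3\eta n$, each of volume $(6\eta n)^n/n!\le(6e\eta)^n$. Therefore
$$\Pr(\zeta\in S)\le(13\beta_0/\eta)^k(6eC_1\eta)^{2k}\le2^{-k}$$
once $\eta$ is a small enough constant. On $\Omega_0$ and outside these exceptional events,
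$$\operatorname{dist}_{L_1}(X,V)\ge\eta n(\Delta^3/12)^{1/2}=ck^{-1/2}.$$

For (ii), use the same intervals. At least $k$ of them contain no knot in their interior. On each such interval, the second difference
$$x^1(u_i+\Delta)-2x^1(u_i+\Delta/2)+x^1(u_i)$$
vanishes on $V$, so its absolute value at $X$ is at most $4\operatorname{dist}_\infty(X,V)$. By (4), its value at $X$ is $\sqrt\Delta\,(\beta(X_{u_i})G_i+\rho_i)$ with independent standard normal $G_i$. Except with probability $O(1/k)$, we have $\max_i|G_i|\ge\sqrt{\log k}$ and $\max_i|\rho_i|\le1$ over these intervals. This proves (ii) for large $k$, and enlarging $C$ covers the remaining $k$. ∎

**The hard functionals.** Fix an algorithm with expected cost at most $N$ and error $\varepsilon$. Let $V_l$ be the largest member of its chain with dimension at most $4^l$, or $\{0\}$ if there is none. An evaluation outside $V_l$ costs more than $4^l$. We use the levels
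$$l_0\le l\le l_1,\qquad l_0=\lceil\tfrac7{15}\log_2N\rceil,\qquad l_1=\lfloor\tfrac12\log_2N\rfloor .$$

For part (a), measure distances in $L_1$ and put $r=c/2$, with $c$ from Lemma 2. This suffices, because a $1$-Lipschitz function on $L_1$ is also $1$-Lipschitz on $L_p$ and on $C$. For part (b), use the supremum norm and put $r=c\sqrt{l_0}/2$. In both cases let $h_l=r2^{-l}$ and
$$\mathcal K=\{x:\operatorname{dist}(x,V_l)\ge2h_l\text{ for }l_0\le l\le l_1\}.$$
By Lemma 2, $\Pr(X\in\mathcal K)\ge\frac34-C\sum_{l\ge l_0}4^{-l}\ge\frac12$ for large $N$. Define
$$\psi_l(x)=\min\{h_l,\ (2h_l-\operatorname{dist}(x,\mathcal K))_+\}.$$
Then $\psi_l=h_l$ on $\mathcal K$ and $\psi_l=0$ on $V_l$. Moreover, $\psi_l$ varies only while the distance to $\mathcal K$ lies in $[h_l,2h_l]$. These intervals do not overlap, so
$$\sum_l|\psi_l(x)-\psi_l(y)|\le\|x-y\|.\tag{5}$$

Let $h=h_{l_0}$ and take $\lambda$ from Lemma 2(iii). The functions $H_j(x)=(1-|\lambda(x)/h-j|)_+$, $j\in\mathbb Z$, sum to $1$, and at most two are nonzero at any point. For signs $\xi_{l,j}\in\{\pm1\}$, put
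$$f_\xi(x)=\frac15\sum_l\psi_l(x)\sum_j\xi_{l,j}H_j(x).$$
Each inner sum is bounded by $1$ and is $(2/h)$-Lipschitz. By (5) and $\sum_lh_l\le2h$, the function $f_\xi$ is $1$-Lipschitz.

Its integral is $I(\xi)=\sum_{l,j}w_{l,j}\xi_{l,j}$, where $w_{l,j}=\frac15\mathbb E[\psi_l(X)H_j(X)]$. These weights satisfy
$$0\le w_{l,j}\le Ch_lh^{1/7},\qquad h_l/10\le\sum_jw_{l,j}\le h_l/5.\tag{6}$$

**The change of measure.** Regard each sign $\xi_{l,j}$ as a source of cost $4^l$ that repeats a single value. Under $P$ the signs are independent and fair. Under $Q$ they are independent with means $t2^l$, where $t=(6N)^{-1/2}$. Since $t2^l\le\frac12$ and one sign has $\chi^2$-divergence $t^24^l$, the law $Q$ is a $t^2$-perturbation of $P$.

An evaluation of $f_\xi$ of cost $k$ can be answered by reading at most two signs on each level with $4^l<k$. These reads cost at most $3k$. The algorithm can therefore be simulated at expected cost at most $3N$, and $t^2\cdot3N=\frac12$.

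By (6),
$$\mathbb E_QI-\mathbb E_PI\ge\frac{tr}{10}(l_1-l_0+1)\ge c\,rN^{-1/2}\log N.$$
Under either law, the standard deviation of $I$ is at most
$$\Big(\sum_{l,j} w_{l,j}^2\Big)^{1/2}\le Ch^{15/14}\le Cr^{15/14}N^{-1/2}.$$
Corollary 1, with $I_0=\mathbb E_PI$ and $I_1=\mathbb E_QI$, now gives
$$\varepsilon+Cr^{15/14}N^{-1/2}\ge c\,rN^{-1/2}\log N.$$
In part (a) we have $r\asymp1$, and in part (b) we have $r\asymp\sqrt{\log N}$. In both cases the second term on the left is negligible. ∎

### A.4 Proof of Proposition 2

**Lower bound.** Let $Y\mid X\sim\mathcal N(m,1)$. We compare the laws $\mu=\mathcal N(0,1)$ and $\nu=(1+g)\mu$ for $m$, where
$$g(x)=\frac{tx}{x^2+h^2}=t\int_0^\infty e^{-hu}\sin(ux)\,du,\qquad t=(2\pi N)^{-1/2},\qquad h=t^{1/(s+1)}.$$
We have $|g|\le t/(2h)\le\frac12$, and $|g^{(k)}|\le t\,k!/h^{k+1}\le k!$ for $k\le s$. Since $g$ is odd, $\nu$ is a probability measure and $|m|$ has the same law under $\mu$ and $\nu$. So both inputs satisfy all the stated conditions.

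Under $\mu$, the posterior of $m$ after $n$ responses is Gaussian with variance $1/(n+1)$. The likelihood ratio $Z_n$ of these responses is $1$ plus the posterior mean of $g$. Hence
$$|Z_n-1|\le t\int_0^\infty e^{-u^2/(2(n+1))}\,du=t\sqrt{\pi(n+1)/2}.$$
Together with $Z_0=1$, this gives $(Z_n-1)^2\le\pi t^2n$ for every $n$ and all data. Thus $\nu$ is a $\frac1{2N}$-perturbation of $\mu$. On the other hand,
$$\nu(m>0)-\mu(m>0)\ge ct\int_0^1\frac{x\,dx}{x^2+h^2}\ge ct\log\frac1h\ge\frac{c\log N}{(s+1)\sqrt N}.$$
Corollary 1 gives the lower bound. The density of $\nu$ is at most $1$, so the two medians differ by at least the same amount.

**Upper bound.** We give a version of the adaptive method of [11] that needs only second moments. Let $h_j=2^{-j}$. For one scenario, define $S_l\in\{0,1\}$ through stages $j=0,\dots,l$.

At stage $j$, use $O((l-j+1)4^j)$ fresh responses to form a median-of-means estimate with
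$$\Pr(|\hat m_j-m|>h_j\mid X)\le4^{-(l-j+1)}.$$
Stop if $|\hat m_j|>h_j$ or $j=l$, and return $S_l=\mathbf 1\{\hat m_j>0\}$.

A stage $i<l$ with $2h_i<|m|$ is passed with probability at most $\frac14$. With $\bar m=\min(|m|,1)$, stage $j$ is therefore reached with conditional probability at most $\min\{1,(4h_j/\bar m)^2\}$. Since $\Pr(\bar m\le u)\le u$, its unconditional probability is at most $8h_j$.

The expected cost is thus $O(\sum_j(l-j+1)2^j)=O(2^l)$. A wrong answer requires an inaccurate estimate or arrival at stage $l$, so
$$\Pr(S_l\ne\mathbf 1\{m>0\})\le\sum_{j\le l}8h_j4^{-(l-j+1)}+8h_l=O(2^{-l}).$$
Apply (ML) with $C_l=2^l$ and $v=1$ to $D_0=S_0$ and $D_l=S_l-S_{l-1}$, where both terms use the same scenario. ∎

### A.5 Proof of Proposition 3

**Upper bound.** Let $\bar Y_l$ be the mean of $4^l$ responses from one scenario. Then $\mathbb E(f(\bar Y_l)-f(m))^2\le4^{-l}$. Apply (ML) with $C_l=4^l$ and $v=1$ to $D_0=f(\bar Y_0)$ and $D_l=f(\bar Y_l)-f(\bar Y_{l-1})$.

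**Lower bound.** Let $h_l=4^{-l}$. Let $\mu$ be the law of $m=\sum_{l\ge1}h_l\xi_l$, where the digits $\xi_l$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. On the support of $\mu$, define
$$f(m)=\frac14\sum_lh_l|\xi_l|.$$
If two digit sequences first differ at position $l$, their values of $m$ differ by at least $h_l/3$, and their values of $f$ differ by at most $h_l/3$. So $f$ is well defined and extends to a $1$-Lipschitz function on $\mathbb R$.

Let $Y\mid X\sim\mathcal N(m,1)$ and $t=1/(6\sqrt N)$. Let $L$ be the largest integer with $t4^L\le\frac38$. Put $\eta_l=2|\xi_l|-1$ and
$$\nu=(1+g)\mu,\qquad g=t\sum_{l\le L}\eta_l/h_l.$$
Then $|g|\le\frac12$ and $\mathbb E_\nu f-\mathbb E_\mu f=tL/8\asymp N^{-1/2}\log N$.

It remains to bound the information per response. Write $B_n=\sum_{i\le n}(Y_i-m)$ and $A_n=n+B_n^2$. Under $\mu$, condition on the first $n$ responses and on all digits except $\xi_l$. The conditional mean of $\eta_l$ is $(R-1)/(R+1)$, where
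$$R=\cosh\big(h_l(B_n+nh_l\xi_l)\big)\,e^{-nh_l^2/2}.$$
If $nh_l^2\le1$, then $|\log R|\le h_l^2A_n$. In all cases, therefore,
$$\frac{|R-1|}{R+1}\le\min\{1,h_l^2A_n\}.$$
By (3), the likelihood ratio of the first $n$ responses satisfies
$$|Z_n-1|\le3t\,\mathbb E_\mu\big[\sqrt{A_n}\,\big|\,Y_1,\dots,Y_n\big].$$
For a bounded stopping time $\tau$, Jensen's inequality and Wald's identity $\mathbb EB_\tau^2=\mathbb E\tau$ give
$$\chi^2(\nu^\tau\|\mu^\tau)\le9t^2\,\mathbb E_\mu A_\tau=18t^2\,\mathbb E_\mu\tau=\frac{\mathbb E_\mu\tau}{2N}.$$
Corollary 1 completes the proof. ∎

### A.6 Proof of Proposition 4

Throughout this proof, $h_l=2^{-l}$.

**Lower bound.** Let the first coordinate of the response be $\mathcal N(m,1)$ and let the others be zero. The target is then $\mathbb E[m_+]$. Put
$$t=(120N)^{-1/2},\qquad L=\lfloor\tfrac14\log_2N\rfloor,\qquad\theta_l=t\sqrt L/h_l.$$
For large $N$ we have $\theta_l\le\frac12$ for all $l\le L$. Let $U_l$ be the uniform law on $\{\pm h_l\}$, and set
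$$\mu_l=\tfrac12\delta_0+\tfrac12U_l,\qquad\nu_l=\tfrac{1-\theta_l}2\delta_0+\tfrac{1+\theta_l}2U_l .$$
Let $\mu$ and $\nu$ be the averages of these laws over $1\le l\le L$. Then $|d\nu/d\mu-1|\le\frac12$, and the targets differ by $t\sqrt L/4$.

Fix a bounded stopping time $\tau$. Under $m=0$, realize the partial sums of the responses as a Brownian motion $B$ at integer times, and write $\mathbb E_0$ for the expectation. The likelihood ratio of $U_l$ against $\delta_0$ is the martingale $R_s=\cosh(h_lB_s)e^{-h_l^2s/2}$. Therefore
$$\chi^2(\nu_l^\tau\|\mu_l^\tau)=\theta_l^2\,\mathbb E_0\frac{(R_\tau-1)^2}{2(1+R_\tau)}.$$

Let $A=\sup_{s\le\tau}(s+B_s^2)$, and let $\sigma$ be the first time at which $h_l^2(s+B_s^2)=1$. On $\{\tau<\sigma\}$ we have $|R_\tau-1|\le h_l^2A\le1$. On $\{\tau\ge\sigma\}$, the integrand is at most $(1+R_\tau)/2$, and optional stopping gives
$$\mathbb E_0[R_\tau;\tau\ge\sigma]=\mathbb E_0[R_\sigma;\tau\ge\sigma]\le e^{1/2}\,{\Pr}_0(\tau\ge\sigma).$$
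Hence $\chi^2(\nu_l^\tau\|\mu_l^\tau)\le2\theta_l^2\,\mathbb E_0\min\{1,h_l^4A^2\}$.

Now use joint convexity of $\chi^2$, then (3), then Doob's inequality:
$$\chi^2(\nu^\tau\|\mu^\tau)\le2t^2\,\mathbb E_0\sum_l4^l\min\{1,16^{-l}A^2\}\le6t^2\,\mathbb E_0A\le30t^2\,\mathbb E_0\tau .$$
Since $\mu(\{0\})=\frac12$, the right side is at most $60t^2\,\mathbb E_\mu\tau=\mathbb E_\mu\tau/(2N)$. Corollary 1 gives $e(N)\ge t\sqrt L/16$.

**Upper bound: the test.** Fix $L\ge1$ and condition on the scenario. The level-$l$ test of an index $a$ against an index $a'$ concerns the gap $\Delta=m_{a'}-m_a$.

The test runs a random walk from $0$. At each step it averages $4096\cdot4^l$ fresh copies of $Y_{a'}-Y_a$. The walk moves up by $1$ if the average exceeds $h_l/2$, and down by $1$ otherwise. The test *keeps* $a$ as soon as the walk reaches $-1$. It *rejects* $a$ if this has not happened after $2L$ steps.

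The variance of $Y_{a'}-Y_a$ is at most $4$, so Chebyshev's inequality gives two cases.

- If $\Delta\le h_l/4$, each step is upward with probability at most $\frac1{64}$. The expected number of steps is at most $2$, and the rejection probability is at most $2^{2L}64^{-L}=16^{-L}$.
- If $\Delta\ge h_l$, each step is downward with probability at most $\frac1{64}$. The test keeps $a$ with probability at most $\frac1{63}\le\frac1{16}$.

For $\Delta>0$, put $\bar\Delta=\min(\Delta,1)$. By the second case, the probability that the tests on levels $1,\dots,l$ all keep $a$ is at most
$$\pi_l(\Delta)=\min\{1,(h_l/\bar\Delta)^4\}.\tag{7}$$

**The estimator.** Initially all $K$ indices are alive. On each level $l=1,\dots,L$, go through the ordered pairs $(a,a')$ of distinct indices. If both are still alive, run the test, and remove $a$ if it is rejected. At least one index always remains.

Let $a_l$ be the smallest index alive after level $l$, with $a_0=1$. This sequence changes at most $K-1$ times. Let $D_0$ be one copy of $Y_1$. To sample $D_l$, run levels $1,\dots,l$ on a new scenario, and then average $4^l$ fresh copies of $Y_{a_l}-Y_{a_{l-1}}$. In particular, $D_l=0$ when $a_l=a_{l-1}$.

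The estimator is the sum over $0\le l\le L$ of the average of $4^{L-l}$ independent copies of $D_l$. Its mean is $\mathbb E[m_{a_L}]$.

**Bias.** Put $r_a=\max_{a'}m_{a'}-m_a$. By (2), $\mathbb Er_a^2=O(1)$. For the analysis, generate the outcomes of all tests in advance. Except with probability $K^2L16^{-L}$, no test with $\Delta\le0$ rejects. In that case a maximizing index stays alive, and every surviving index is tested against it on every level. So, for $r_a>0$,
$$\Pr(a\text{ is alive after level }l\mid X)\le\pi_l(r_a)+K^2L16^{-L}.\tag{8}$$
Since $r\,\pi_L(r)\le h_L(1+r)$, the bias is $\mathbb E[r_{a_L}]=O(2^{-L})$.

**Variance.** Given the scenario and the tests, the second moment of $D_l$ is at most
$$\mathbf 1\{a_l\ne a_{l-1}\}\,\big(4h_l^2+\max(r_{a_l},r_{a_{l-1}})^2\big).$$
Both indices are alive after level $l-1$. Splitting according to whether the maximum exceeds $h_l$, and using (8), we obtain
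$$\sum_{l=1}^L\frac{\mathbb E[D_l^2\mid X]}{h_l^2}\le5(K-1)+\sum_a\sum_{l\le L:\,h_l<r_a}\frac{r_a^2}{h_l^2}\big(\pi_{l-1}(r_a)+K^2L16^{-L}\big).$$
By (7), each inner sum is $O(1+r_a^2)$. The variance of the estimator is therefore at most
$$4^{-L}\sum_{l=0}^L4^l\,\mathbb ED_l^2=O(4^{-L}).$$

**Cost.** Let $W_l$ be the expected number of responses used by the level-$l$ tests on one scenario. Consider a pair with gap $\Delta$. On levels with $h_l\ge4\Delta$, its test has expected cost $O(4^l)$. On the other levels the cost is $O(L4^l)$, but the test is run only if all earlier tests of that pair kept $a$. By (7),
$$\sum_{l:\,h_l<4\Delta}\pi_{l-1}(\Delta)=O(1).$$
Hence $\sum_l4^{-l}W_l=O(L)$. The total expected cost is at most
$$\sum_{l=0}^L4^{L-l}\Big(4^l+\sum_{1\le j\le l}W_j\Big)=O(L4^L).$$

The estimator has error $O(2^{-L})$ at expected cost $O(L4^L)$. Taking the largest $L$ allowed by the budget gives $e(N)=O(\sqrt{(\log N)/N})$. ∎
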